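# The exact range of orders for jackknife empirical likelihood inference on S-Gini indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order $\nu$ of an S-Gini index fixes the weight given to the lowest incomes. For a fixed integer order, the jackknife empirical likelihood (JEL) ratio for the relative index is known to have a chi-square limit. We extend the statistic to real orders and let the order grow with the sample size $n$. For every income distribution with finite variance and at least three support points, we give an explicit necessary and sufficient condition for the chi-square approximation to hold uniformly over all orders up to a given bound. Orders $o(\sqrt n)$ are always admissible, and no larger range is admissible when some incomes are zero. The exact range is $o(n)$ for exponential, gamma and lognormal incomes, while Pareto incomes admit every order up to $n-1$. Each exponent between $1/2$ and $1$ is the exact threshold for some absolutely continuous distribution.

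## 1. Introduction

The S-Gini indices of Donaldson and Weymark (1980) and Yitzhaki (1983) form a family indexed by an order $\nu$. The value $\nu=2$ gives the Gini index, and larger values concentrate attention on the poor. Since the order is chosen by the analyst, one needs to know which orders a sample of size $n$ can support. For fixed orders, asymptotic normality was studied by Zitikis and Gastwirth (2002) and Barrett and Donald (2009), and Demuynck (2012) proposed an almost unbiased estimator.

Empirical likelihood (Owen, 1988, 1990) was applied to the Gini index by Qin et al. (2010). Its jackknife version is due to Jing et al. (2009) and was used for the Gini index by Wang et al. (2016). Peng et al. (2012) developed JEL for risk measures with a fixed weight function. Sreelakshmi et al. (2017, Theorem 4) proved that the JEL ratio for the relative S-Gini index converges to $\chi^2(1)$. They assume a fixed integer order, an absolutely continuous distribution, a finite second moment and a non-degenerate kernel.

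The underlying estimator is a U-statistic of degree $\nu$, so the theory of U-statistics of growing degree is relevant. Peng et al. (2022) proved central limit theorems in that setting, Juergens (2025) proved consistency of the jackknife variance, and Chiang et al. (2025) obtained a chi-square limit for JEL. These results give sufficient conditions, which bound the variance of the kernel in terms of that of its first projection. When some incomes are zero, that bound forces $\nu=O(\log n)$; see Remark 1. Oorschot et al. (2022) studied U-statistics of growing degree built from extremes. For product kernels, the critical role of the degree $\sqrt n$ goes back to work on symmetric polynomials (van Es and Helmers, 1988).

In this work we find the exact range of orders. We define an explicit number $\Gamma_n(\nu)$ and prove that the chi-square limit holds uniformly over $\nu\le\bar\nu_n$ if and only if $\sup_{2\le \nu\le\bar\nu_n}\Gamma_n(\nu)\to0$. No continuity or regularity of the lower tail is assumed. The criterion gives the following thresholds.

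| Income distribution | Uniform chi-square limit if and only if |
|---|---|
| Zero income has positive probability | $\bar\nu_n=o(\sqrt n)$ |
| $F(x)=\{\log(1/x)\}^{-1/\xi}$ on $(0,1/e]$ | $\bar\nu_n=o(n^{(1+\xi)/(1+2\xi)})$ |
| Exponential, gamma, Weibull, lognormal | $\bar\nu_n=o(n)$ |
| Pareto with finite variance | no restriction beyond $\bar\nu_n\le n-1$ |

Section 2 constructs the pseudo values and proves a finite-sample linearization. Section 3 contains the main result, Theorem 3. Section 4 applies it to income distributions, and Section 5 concludes.

## 2. Jackknife pseudo values for relative S-Gini indices

Let $X\ge0$ have distribution function $F$, survival function $S=1-F$, quantile function $Q$, mean $\mu$ and variance $\sigma_X^2$. **Throughout, $\sigma_X^2<\infty$ and the support of $X$ has at least three points.** Integrals without a differential are taken over $t\ge0$ with respect to $dt$. For $\nu>1$ the relative S-Gini index is
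$$R_\nu=1-\rho,\qquad \rho=M_\nu/\mu,\qquad M_\nu=\int S^\nu .$$
For continuous $F$ this equals $-\nu\,\mathrm{Cov}(X,S^{\nu-1}(X))/\mu$. We fix $\nu_0\in(1,2]$ and take $n$ large. The letters $c,C$ denote positive constants that do not depend on $n$ or $\nu$, and $Z$ is standard normal.

Write the sample as $X_i=Q(U_i)$ with independent uniform $U_i$. Put
$$I_i(t)=1\{X_i>t\}=1\{U_i>F(t)\},\qquad K(t)=\sum_i I_i(t),\qquad N=n-K.$$
Define the weights
$$w_{\ell,\beta}(k)=\prod_{j=k+1}^{\ell}(1-\beta/j)_+,\qquad 0\le k\le \ell,$$
and abbreviate $w_{\ell,\nu}$ to $w_\ell$. For $1<\nu\le n-1$ we estimate $M_\nu$ by $\widehat M=\int w_n(K)$, a product form in the spirit of Demuynck (2012). For integer $\nu$ we have $w_n(k)=\binom k\nu/\binom n\nu$, so $\widehat M$ is the average of the minima of all subsamples of size $\nu$.

Let $\widehat M^{(-i)}$ be the estimator computed without $X_i$. The pseudo values of the estimating function $\widehat M-(1-r)\bar X$ are
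$$V_i(r)=W_i-(1-r)X_i,\qquad W_i=n\widehat M-(n-1)\widehat M^{(-i)}.$$
For $v\in\mathbb R^n$ let
$$J(v)=-2\log\sup\Big\{\prod_i np_i:\ p_i\ge0,\ \sum_i p_i=1,\ \sum_i p_iv_i=0\Big\},$$
with $J(v)=\infty$ if the constraints cannot be met. The JEL ratio statistic is $J_{n,\nu}(r)=J(V(r))$. For integer $\nu$ it is exactly the statistic of Sreelakshmi et al. (2017).

For $1\le k\le n-1$ we have $w_n(k)=(1-\nu/n)w_{n-1}(k)$ and $w_{n-1}(k-1)=(1-\nu/k)_+w_{n-1}(k)$. These identities give
$$W_i=\int\{A(K)+B(K)(I_i-K/n)\},$$
where
$$A(k)=w_n(k)-\frac{n-1}{n}(\nu-k)_+w_{n-1}(k),\qquad B(k)=(n-1)\frac{\min(\nu,k)}{k}\,w_{n-1}(k),$$
and $A(0)=B(0)=B(n)=0$, $A(n)=1$. Note that $|A(k)|\le w_{n-1}(k)$ for $k<n$. Also $A(k)=w_n(k)$ unless $k=\lfloor\nu\rfloor<\nu$. Set
$$D_i(t)=A(K)+B(K)(I_i-K/n)-S^\nu,\qquad L_i(t)=\nu S^{\nu-1}(I_i-S).$$
At the true value of the index,
$$V_i:=V_i(R_\nu)=\int D_i-\rho(X_i-\mu).\tag{1}$$
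The corresponding linear term is $\psi(X_i)=\int L_i-\rho(X_i-\mu)$. We measure errors in the norm
$$\|v\|=\Big|\sum_i v_i\Big|+\Big(\sum_i(v_i-\bar v)^2\Big)^{1/2},$$
which satisfies $(\sum v_i^2)^{1/2}\le\|v\|\le2\sum|v_i|$.

**Lemma 1.** *Let $0<\beta\le\ell$, $m=\lfloor\beta\rfloor$ and $w=w_{\ell,\beta}$.*

*(a) We have $w(k)\le\{(k+1)/(\ell+1)\}^\beta$. If $\beta<1$, then $w(k)\ge(k/\ell)^\beta$. If $\beta\ge1$, then*
$$\Big(1-\frac{\ell-k}{\ell+1-\beta}\Big)_+^\beta\le w(k)\le(k/\ell)^\beta .$$

*(b) Let $K\sim\mathrm{Bin}(\ell,s)$, $0<s<1$, $u=1-s$ and $\beta\ge1$. Then*
$$Ew(K)\le s^\beta\Big\{1+\frac{u}{s(\ell-m+1)}\Big\},\qquad E\Big[w(K)\frac{\ell-K}{K};\,K\ge1\Big]\le us^{\beta-1}.$$

*Proof.* For (a), compare $1-\beta/j$ with $\{j/(j+1)\}^\beta$, $(1-1/j)^\beta$ and $\{(j-\beta)/(j-\beta+1)\}^\beta$ by Bernoulli's inequality, and telescope.

For (b), put $\theta=\beta-m$ and $\ell'=\ell-m$. Then $w(k)=0$ for $k<m$, and for $k\ge m$,
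$$w(k)=\frac{\binom km}{\binom \ell m}\prod_{j=k-m+1}^{\ell'}\Big(1-\frac\theta j\Big)\le\frac{\binom km}{\binom \ell m}\Big(\frac{k-m+1}{\ell'+1}\Big)^\theta.\tag{2}$$
With $K'\sim\mathrm{Bin}(\ell',s)$ we have $P(K=k)\binom km/\binom\ell m=s^mP(K'=k-m)$. Jensen's inequality gives $Ew(K)\le s^m\{s+u/(\ell'+1)\}^\theta$, which implies the first bound. For the second, use $K'+m\ge K'+1$ and
$$P(K'=j)\frac{\ell'-j}{j+1}=\frac us\,P(K'=j+1).$$
The expectation is then at most $s^m(u/s)E\{K'/(\ell'+1)\}^\theta\le us^{\beta-1}$. $\square$

The next result bounds the linearization error at each income level. Integrating such pointwise bounds is a familiar device for L-statistics; see Beare and Kaji (2026) for a recent use. Here we need the bound to keep the full factor $S^{\nu-1}$ at every order.

**Theorem 1.** *There is an absolute constant $C$ such that, for $n\ge8$, $1<\nu\le n-1$ and all $t$,*
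$$E\|D(t)-L(t)\|\le C\nu^2F(t)S^{\nu-1}(t).\tag{3}$$
*If $\nu\le2$ and $S(t)\le1/n$, the left side is also at most $Cn^{2-\nu}S(t)$.*

*Proof.* Put $s=S(t)$ and $u=1-s$. The cases $s=0,1$ are trivial. We have
$$\|D-L\|=n\big|A(K)-s^\nu-\nu s^{\nu-1}(K/n-s)\big|+\big|B(K)-\nu s^{\nu-1}\big|\sqrt{KN/n}.\tag{4}$$
In Steps 1 to 3 we assume $\nu\le n/2$, so that $w_{n-1}\le2w_n$.

*Step 1: non-integer orders.* Write $\nu=m+\theta$ with $m=\lfloor\nu\rfloor$. For $1\le k\le n-1$ put
$$B^*(k)=(n-1)\frac\nu k\,w_{n-1}(k)=\nu\,w_{n-2,\nu-1}(k-1),$$
and let $B^*(0)=B^*(n)=0$. Replacing $(A,B)$ by $(w_n,B^*)$ changes (4) by at most $4nw_n(m)1\{K=m\}$. By (2),
$$w_n(m)P(K=m)\le us^{\nu-1}\cdot s^{1-\theta}u^{n-m-1}(n-m+1)^{-\theta}\le Cus^{\nu-1}/n,$$
because $s^{1-\theta}e^{-js}\le j^{\theta-1}$ for $j>0$. So we may make this replacement.

*Step 2: the first term.* Let $R=w_n(K)-s^\nu-\nu s^{\nu-1}(K/n-s)$. Lemma 1(b) gives $ER\le2us^{\nu-1}/n$. The lower bound in Lemma 1(a) and the convexity of $x_+^\nu$ give
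$$R\ge-\nu s^{\nu-1}N\Big(\frac1{n+1-\nu}-\frac1n\Big)\ge-\frac{2\nu^2s^{\nu-1}N}{n^2}.$$
Hence $nE|R|=nER+2nER_-\le6\nu^2us^{\nu-1}$.

*Step 3: the second term.* Put $\tau^2=\nu^2u/(ns)$. The required bound is $Cns^\nu\tau^2$.

Suppose $\tau\ge1$. Then $\nu s^{\nu-1}E\sqrt{KN/n}\le ns^\nu\tau$. By the Cauchy–Schwarz inequality and Lemma 1(b),
$$E\big[B^*(K)\sqrt{KN/n}\big]\le2\nu\sqrt n\,(3\tau^2s^\nu)^{1/2}(us^{\nu-1})^{1/2}=2\sqrt3\,ns^\nu\tau^2 .$$

Suppose $\tau<1$. Let $\beta=\nu-1$, $K''\sim\mathrm{Bin}(n-2,s)$ and $w=w_{n-2,\beta}(K'')$. For any $f$ we have $E[f(K)KN]=n(n-1)su\,Ef(1+K'')$. So the second term has expectation at most $\nu\sqrt{nsu}\,\{E(w-s^\beta)^2\}^{1/2}$, and it suffices to show that
$$E(w-s^\beta)^2\le C\tau^2s^{2\beta}.\tag{5}$$
Considering $s\ge1/2$ and $s<1/2$ separately gives $\nu/(ns)\le2$. Therefore $\lambda=2\beta/\{(n-1)s\}\le8$. Lemma 1(a) and the binomial moment generating function give
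$$Ew^2\le s^{2\beta}Ee^{\lambda(K''-EK''+u)}\le s^{2\beta}e^{C\lambda^2nsu+\lambda u}\le s^{2\beta}(1+C\tau^2).$$
If $\beta\ge1$, Lemma 1(a) and Jensen's inequality give
$$Ew\ge\{s-u(\beta-1)/(n-\nu)\}_+^\beta\ge s^\beta(1-2\tau^2).$$
If $\beta<1$, the same lower bound follows from Lemma 1(a) and the inequality $x^\beta\ge1+\beta(x-1)-(x-1)^2$, valid for $x\ge0$. These two moment bounds prove (5).

*Step 4: $\nu>n/2$.* On $\{K=n\}$, which has probability $s^n$, we have $\sum|D_i|\le n\nu u$. On $\{K<n\}$, which has probability at most $nu$, we have $\sum|D_i|\le ns^\nu+4nNw_{n-1}(K)$. By Lemma 1(b),
$$E[Nw_{n-1}(K);K<n]=nu\,Ew_{n-1}(\mathrm{Bin}(n-1,s))\le nus^{\nu-1}.$$
Since $E\sum|L_i|=2n\nu us^\nu$, (3) follows.

Finally, let $\nu\le2$ and $ns\le1$. By Lemma 1(a), (4) is at most $Cn^{1-\nu}(K^2+ns)$, and $EK^2\le2ns$. This gives the last assertion. $\square$

## 3. JEL based inference for S-Gini indices of growing order

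For $\nu\ge2$ let $\sigma_{n,\nu}^2$ be the variance of $\varphi(X_i)=\int_{F\ge1/n}L_i$, that is,
$$\sigma_{n,\nu}^2=\nu^2\iint_{F(x),F(y)\ge1/n}S^{\nu-1}(x)S^{\nu-1}(y)\,F(x\wedge y)\,S(x\vee y)\,dx\,dy.$$
Define
$$T_1=\nu\int\min(nF,1)S^{\nu-1},\qquad T_2=\nu^2\int FS^{\nu-1},\qquad b=\sqrt n\,(M_\nu+\sigma_{n,\nu}),$$
and
$$T=T_1+T_2,\qquad \Gamma_n(\nu)=T/b.\tag{6}$$
Here $b$ is the scale of the Gaussian fluctuations. The term $T_1$ measures the influence of the few poorest observations, and $T_2$ measures the non-linearity of the estimator.

The kernel $F(x\wedge y)S(x\vee y)$ lies between $S(x)S(y)\min\{F(x),F(y)\}$ and $\sqrt{F(x)F(y)}$. Hence, for $1/n\le v\le1$,
$$\max\Big\{\nu\sqrt v\int_{F\ge v}S^\nu,\ \frac{\nu}{\sqrt v}\int_{1/n\le F\le v}FS^\nu\Big\}\le\sigma_{n,\nu}\le\nu\int\sqrt F\,S^{\nu-1}.\tag{7}$$
Also $E\|L(t)\|\le4n\nu FS^\nu$. Together with Theorem 1, this shows that for every measurable set $\mathcal G$ of income levels,
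$$E\Big\|\int_{\mathcal G}D-\int_{\mathcal G\cap\{F\ge1/n\}}L\Big\|\le C\nu\int_{\mathcal G}\{\min(nF,1)+\nu F\}S^{\nu-1}.\tag{8}$$

**Lemma 2.** *For $2\le\nu\le n-1$ we have $\Gamma_n(\nu)\le C\nu/\sqrt n$ and $\Gamma_n(\nu)\le C\,\Gamma_n(\lfloor\nu\rfloor)$.*

*Proof.* A function $f(\nu)=\int g^\nu\,d\pi$ is log-convex, so $f(\nu+1)/f(\nu)$ is non-decreasing. Apply this to $M_\nu$ and $\int_{F\ge1/n}FS^\nu$ for $\nu\ge1$, and to $\sigma_{n,\nu}^2/\nu^2$ for $\nu\ge2$. The initial ratios have positive limits as $n\to\infty$. So each of these decreasing functions loses at most a constant factor when $\nu$ increases by one.

This gives $b(\nu)\ge c\,b(\lfloor\nu\rfloor)$, and clearly $T(\nu)\le CT(\lfloor\nu\rfloor)$. It also gives $T_1\le\nu M_{\nu-1}\le C\nu M_\nu$. Finally, by (7) with $v=1$,
$$T_2\le T_1+\nu^2\int_{F\ge1/n}FS^{\nu-1}\le T_1+C\nu\sigma_{n,\nu}.\qquad\square$$

The following facts about empirical likelihood are standard in substance (Owen, 1990).

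**Lemma 3.** *(a) $J(v)\ge2\sum\log(1+\lambda v_i)$ whenever all $1+\lambda v_i>0$.*

*(b) If $J(v)\le x<\infty$, then $|\sum v_i|\le(1+x)\{\sum(v_i-\bar v)^2\}^{1/2}$.*

*(c) If $\sum v_i=O_p(1)$, $\sum v_i^2=1+o_p(1)$ and $\max|v_i|=o_p(1)$, then $J(v)=(\sum v_i)^2+o_p(1)$.*

*Proof.* For feasible weights, Jensen's inequality gives $\sum\log\{np_i(1+\lambda v_i)\}\le0$. This proves (a).

For (b), the optimal $y_i=np_i$ satisfy $\sum(y_i-1-\log y_i)\le x/2$. Thus $y_i\le x+2$. Since $(y-1)^2\le2\max(y,1)(y-1-\log y)$, we get $\sum(y_i-1)^2\le(1+x)^2$. Now apply the Cauchy–Schwarz inequality to $\sum v_i=\sum(1-y_i)(v_i-\bar v)$.

For (c), the concave function $\sum\log(1+\lambda v_i)$ equals $\lambda\sum v_i-\lambda^2/2+o_p(1)$ uniformly on compact sets. It therefore has an interior maximizer, which is $O_p(1)$. At that point the weights $p_i=1/\{n(1+\lambda v_i)\}$ are feasible and give equality in (a). $\square$

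**Theorem 2.** *Let $\nu_0\le\nu_n\le n-1$. Suppose that $\nu_n$ is bounded, or that $\nu_n\ge2$ and $\Gamma_n(\nu_n)\to0$. Then $J_{n,\nu_n}(R_{\nu_n})\xrightarrow{d}\chi^2(1)$.*

*Proof.* We will write $V_i=\zeta_i+e_i$, where the $\zeta_i$ are independent and identically distributed with mean zero and variance $\omega_n^2>0$, satisfy Lindeberg's condition, and $\|e\|=o_p(\sqrt n\,\omega_n)$. Lindeberg's condition gives the central limit theorem, the law of large numbers for the squares, and negligibility of the largest term. Lemma 3(c), applied to $V/(\sqrt n\,\omega_n)$, then completes the proof. By passing to subsequences, we may assume that $\nu=\nu_n$ converges in $[\nu_0,\infty]$.

*Finite limit.* Take $\zeta_i=\psi(X_i)$. For $\nu\ge2$, (3) gives $E\|e\|=O(1)$. For $\nu\le2$, put $\theta=\min(\nu_0-1,1/2)$ and $p=(1+\theta)/2$. Treating $S\ge1/n$ and $S<1/n$ separately, Theorem 1 gives
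$$E\|D-L\|\le Cn^{-\theta}(nS)^p.$$
Since $p>1/2$ and $S(t)\le C/t^2$, the integral $\int S^p$ is finite. Thus $E\|e\|=O(n^{(1-\theta)/2})=o(\sqrt n)$.

As $|\psi(x)|\le C(1+x)$, the variables $\psi(X)$ converge in $L^2$ to the one at the limiting order. It remains to show that this limit has positive variance. The function $\psi$ is concave, with derivative $\nu S^{\nu-1}-\rho$ almost everywhere. If it vanished at three support points $x_1<x_2<x_3$, it would vanish on $[x_1,x_3]$. Then $S$ would be constant near $x_2$, which is impossible.

*Infinite limit.* Take $\zeta_i=\varphi(X_i)-\rho(X_i-\mu)$. By (1) and (8), $E\|e\|\le CT=o(b)$.

We claim that the correlation of $\varphi(X)$ and $X$ stays away from $1$. (If $\sigma_{n,\nu}=0$, no such claim is needed.) Otherwise $\varphi(X)/\sigma_{n,\nu}\to(X-\mu)/\sigma_X$ almost surely along a subsequence. Because the support has three points, we can choose points of convergence $x_1<x_2<x_3$ and $y\in(x_1,x_2)$ with $F(x_1)>0$ and $S(x_2)<S(y)$. Then, for large $n$,
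$$\frac{\varphi(x_3)-\varphi(x_2)}{\varphi(x_2)-\varphi(x_1)}\le\frac{x_3-x_2}{y-x_1}\Big(\frac{S(x_2)}{S(y)}\Big)^{\nu-1}\to0.$$
But the left side should tend to $(x_3-x_2)/(x_2-x_1)>0$. The claim follows, and with it $\sqrt n\,\omega_n\asymp b$.

Finally, $|\varphi|\le T_1=o(b)$ and $|\rho(X-\mu)|/\omega_n\le C|X-\mu|$. Each part of $\zeta_i$ therefore satisfies Lindeberg's condition at the scale $\sqrt n\,\omega_n$, and so does their sum. $\square$

We now show that the condition is also necessary. Write
$$d_n(\nu)=\sup_x\big|P\{J_{n,\nu}(R_\nu)\le x\}-P\{\chi^2(1)\le x\}\big|.$$

**Theorem 3.** *Let $X\ge0$ have finite variance and at least three support points. Let $1<\nu_0\le2\le\bar\nu_n\le n-1$. The following are equivalent as $n\to\infty$.*

1. *$d_n(\nu)\to0$ uniformly over real $\nu\in[\nu_0,\bar\nu_n]$.*
2. *$d_n(\nu)\to0$ uniformly over integer $\nu\in[2,\bar\nu_n]$.*
3. *$\sup_{2\le\nu\le\bar\nu_n}\Gamma_n(\nu)\to0$.*

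*Proof.* Theorem 2, applied along subsequences, shows that 3 implies 1. Clearly 1 implies 2.

Suppose that 2 holds and 3 fails. By Lemma 2, along a subsequence there are integers $\nu\le\bar\nu_n$ with
$$T\ge c_0b,\qquad \nu\ge c\sqrt n.\tag{9}$$
Put
$$T_3=\nu^2\int F\min(nF,1)S^{\nu-1}.$$
Along a further subsequence, $\nu/n$ converges, and either $T_3=o(T)$ or $T_3\ge c_1T$. In each case we find orders at which the statistic has a heavier tail than $\chi^2(1)$.

**Case A: $T_3=o(T)$.** Since $T_2\le T_3+T_1$, we have $T_1\asymp T$. Let $\mathcal E$ be the event that all $U_i>1/n$. On $\mathcal E$, wherever $F<1/n$,
$$0\le D_i-L_i=1-S^\nu-\nu FS^{\nu-1}\le\nu^2F^2/2.$$
In this region $S^{\nu-1}\ge1/e$. Using (3) where $F\ge1/n$, we obtain
$$V_i/T_1=y_i+e_i,\qquad y_i=\psi(X_i)/T_1,\qquad E[\|e\|;\mathcal E]\le CT_3/T_1\to0.$$

A direct calculation gives $nE[\int L_1;U_1\le1/n]=T_2/\nu-T_1$. Moreover $nE[\rho(X_1-\mu);U_1\le1/n]=O(M_\nu)=o(T_1)$. On $\{U_1>1/n\}$, the difference $\int L_1-\varphi(X_1)$ is a constant in $[0,T_1/n]$. Using $Ey_1=0$ and (9), we conclude that
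$$nE[y_1;U_1>1/n]\to1,\qquad nE[y_1^2;U_1>1/n]\le C.\tag{10}$$
Fix $\lambda\ge1$ and put $\Lambda=1_{\mathcal E}\prod_i(1+\lambda y_i)_+$. By independence and (10), for a constant $C_1$ not depending on $\lambda$,
$$\liminf E\Lambda\ge e^{\lambda-1},\qquad\limsup E\Lambda^2\le e^{C_1\lambda^2}.\tag{11}$$

We next compare $\Lambda$ with the JEL ratio on the event $\{\Lambda\ge1\}$. There $\sum y_i$ and $\sum y_i^2$ are $O_p(1)$ by (10). From $\log(1+x)\le x$ we get, for every $j$,
$$\log(1+\lambda y_j)\ge-\lambda\sum_{i\ne j}y_i\ge-\lambda\Big|\sum_iy_i\Big|-1.$$
Thus $a_i=\lambda e_i/(1+\lambda y_i)$ satisfies $\sum a_i^2=o_p(1)$, and $\sum a_i=\lambda\sum e_i-\lambda\sum y_ia_i=o_p(1)$. Lemma 3(a) now gives, on this event,
$$J_{n,\nu}(R_\nu)\ge2\log\Lambda+2\sum\log(1+a_i)=2\log\Lambda+o_p(1).$$
By statement 2, $\limsup P(\log\Lambda>z)\le P\{\chi^2(1)\ge2z\}\le e^{-z}$ for $z>0$. With $z_0=C_1\lambda^2$,
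$$E\Lambda\le1+\int_0^{z_0}e^zP(\log\Lambda>z)\,dz+e^{-z_0}E\Lambda^2.$$
Hence (11) yields $e^{\lambda-1}\le2+C_1\lambda^2$. This is false for large $\lambda$.

**Case B: $T_3\ge c_1T$.** Here we pass to a smaller order.

*Step 1: choice of the order.* Put $u=\delta n/\nu^2$. By (9), $u\le1/2$ when the constant $\delta$ is small. Where $F<\min(u,1/n)$ we have $\nu F\le\sqrt\delta$, so this region contributes at most $\sqrt\delta\,T_1$ to $T_3$. By (7), the region $1/n\le F<u$ contributes at most $2\nu\sqrt u\,\sigma_{n,\nu}\le2\sqrt\delta\,b$. We may therefore fix $\delta$ so that
$$\nu^2\int_{F\ge u}FS^{\nu-1}\ge c_1T/2.$$
For a constant $\varepsilon\in(0,1/2]$ to be chosen, let
$$\kappa=\lfloor\varepsilon\nu/2\rfloor,\qquad\nu'=2\kappa,\qquad u_1=u/16,\qquad G=\int_{F\ge u_1}S^{\nu'}.$$
Where $F\ge u$ we have $\nu^2FS^{\nu-1-\nu'}\le\nu^2Fe^{-\nu F/3}\le Cne^{-\nu u/4}$. Where $F<u_1$ we have $S^{-\nu}\le e^{\nu u/8}$. Consequently, with constants not depending on $\varepsilon$,
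$$T+b\le Ce^{-\nu u/4}nG,\qquad \sqrt n\,M_{\nu'}\le C(n^{-1/2}+e^{-\nu u/8})\,nG.\tag{12}$$
From now on $A,B,D,W,V$ and $\rho$ refer to the order $\nu'$, while $T$, $T_2$ and $b$ still refer to $\nu$. Since $\nu'\le n/2$ is an integer, $A=w_{n,\nu'}$.

*Step 2: a martingale bound.* Let $1\le k\le n-1$ and $z^2=\nu'^2(n-k)/(kn)$. We have
$$(1-2x)_+\le(1-x)_+^2e^{-x^2}\quad(x\ge0),\qquad\sum_{j=k+1}^nj^{-2}\ge\frac{n-k}{4kn}.$$
Hence $A(k)\le w_{n,\kappa}(k)^2e^{-z^2/16}$. Also $B(k)\le2n\nu'A(k)/k$. Put $H(k)=A(k)+B(k)(n-k)/n$. It follows that, for all $0\le k\le n$,
$$A(k)\le w_{n,\kappa}(k)^2,\qquad B(k)\sqrt{\frac{k(n-k)}n}\le Cn\,w_{n,\kappa}(k)^2,\qquad H(k)\le\frac{Cn}{\nu'}w_{n,\kappa}(k)^2.\tag{13}$$

Let $N_v=\#\{i:U_i\le v\}$ and
$$Y(v)=w_{n,\kappa}(n-N_v)/(1-v)^\kappa,\qquad0\le v<1.$$
This is the average, over subsets of size $\kappa$, of products of the independent martingales $1\{U_i>v\}/(1-v)$. So $Y$ is a non-negative martingale. For $0<\eta\le1/2$ let
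$$\mathcal D=\Big\{\sup_{v\ge u_1}Y(v)\le\eta\Big\}.$$
The maximal inequality gives $P(\mathcal D)\ge\frac12P\{Y(u_1)\le\eta/2\}$. By Lemma 1(a),
$$Y(u_1)\le\exp\Big\{-\frac{\kappa(N_{u_1}-nu_1)}{n(1-u_1)}\Big\}.\tag{14}$$

*Step 3: $\nu/n\to0$.* Take $\varepsilon=1/2$. Now $\nu u\to\infty$, $nu_1\to\infty$ and $\kappa\sqrt{u_1/n}\ge c$. By (14) and the binomial central limit theorem,
$$\liminf P(\mathcal D)\ge\tfrac12P\{Z>C\log(2/\eta)\}.$$
Apply (8) at the order $\nu'$ with $\mathcal G=\{F<u_1\}$. The covariance kernel is non-negative, so the linear term in (8) has coordinates with standard deviation at most $e^{\nu u/8}\sigma_{n,\nu}$. With (12), this gives
$$E\Big\|\int_{F<u_1}D\Big\|\le Ce^{\nu u/8}(T+b)=o(nG).$$
By (12), the vector with coordinates $\rho(X_i-\mu)$ also has norm $o_p(nG)$. On $\mathcal D$, (1) and (13) therefore give
$$\sum V_i\le-\{1-\eta^2+o_p(1)\}nG,\qquad\Big\{\sum(V_i-\bar V)^2\Big\}^{1/2}\le\{C\eta^2+o_p(1)\}nG.$$
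Lemma 3(b) then yields
$$\liminf P\{J_{n,\nu'}(R_{\nu'})\ge c\eta^{-2}-1\}\ge\tfrac12P\{Z>C\log(2/\eta)\}.$$
For small $\eta$ the right side exceeds $P\{\chi^2(1)\ge c\eta^{-2}-1\}$. This contradicts statement 2.

*Step 4: $\nu/n$ has a positive limit.* Now $N_{u_1}$ has a non-degenerate Poisson limit. By (14), $\pi:=\liminf P(\mathcal D)>0$ for every fixed $\varepsilon$ and $\eta$.

Since $B\ge0$, we have $W_i\le\int H(K)$ for every $i$. Moreover $H\le1$. Indeed, for $\nu'\le k\le n-1$, Lemma 1(a) and Bernoulli's inequality give
$$H(k)=w_{n-1,\nu'}(k)\Big\{1+\nu'\Big(\frac{n-1}k-1\Big)\Big\}\le1,$$
and the other values of $H$ are $0$ or $1$. So on $\mathcal D$, by (13),
$$\max_iW_i-M_{\nu'}\le\nu'\int_{F<u_1}F+(C\eta^2/\varepsilon-1)G.$$
As $\nu u_1$ is bounded, the first term on the right is at most $C\varepsilon T_2/\nu\le C\varepsilon G$, by (12). Choose $\varepsilon$, and then $\eta$, so that the right side is at most $-G/2$.

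By (12), $\rho\le C\sqrt n\,G$. Hence there is a constant $h>0$ such that, on $\mathcal D$,
$$-\frac{V_i}{\rho\sigma_X\sqrt n}\ge\frac{X_i-\mu}{\sigma_X\sqrt n}+\frac hn\qquad\text{for all }i.$$
Put $Z_n=\sum(X_i-\mu)/(\sigma_X\sqrt n)$. For fixed $x>0$, Lemma 3(a) with $\lambda=\sqrt x$ and a Taylor expansion give, on $\mathcal D$,
$$J_{n,\nu'}(R_{\nu'})\ge2\sqrt x\,(Z_n+h)-x+o_p(1).\tag{15}$$

We show that $Z_n$ and $\mathcal D$ are asymptotically independent. Let $v_n=(\log n)/n$ and $k_0=\lim\kappa/n>0$. Since $w_{n,\kappa}(n-j)\le(1-\kappa/n)^j$,
$$\log Y(v_n)\le\{\log(1-k_0)+k_0+o_p(1)\}\log n,$$
so $Y(v_n)\to0$ in probability. By the maximal inequality, $\mathcal D$ differs from $\mathcal D'=\{\sup_{u_1\le v\le v_n}Y(v)\le\eta\}$ by an event of probability $o(1)$.

Now replace each $X_i$ having $U_i\le v_n$ by an independent draw from the law of $Q(U)$ given $U>v_n$. The new sample is independent of $\mathcal D'$, and its sum differs from $\sum X_i$ by $O_p(\log n)$. This proves the asymptotic independence.

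From (15) we obtain
$$\liminf P\{J_{n,\nu'}(R_{\nu'})>x\}\ge\pi P(Z>\sqrt x-h/2).$$
For large $x$ this exceeds $2P(Z>\sqrt x)=P\{\chi^2(1)>x\}$, which again contradicts statement 2. $\square$

Let $\chi^2_{1-\alpha}(1)$ be the $(1-\alpha)$ quantile of $\chi^2(1)$. Under condition 3, the coverage probability of the confidence set
$$\{r:\ J_{n,\nu}(r)\le\chi^2_{1-\alpha}(1)\}$$
tends to $1-\alpha$ uniformly over $\nu_0\le\nu\le\bar\nu_n$. The test that rejects $R_\nu=r$ outside this set has asymptotic size $\alpha$, with the same uniformity.

The local power follows from the proof of Theorem 2. Suppose $\sqrt n\,\mu(r_n-R_{\nu_n})/\omega_n\to h$. Since $V_i(r)=V_i+(r-R_\nu)X_i$, Lemma 3(c) gives $J_{n,\nu_n}(r_n)\xrightarrow{d}(Z+h)^2$.

## 4. Application to income distributions

Call a sequence $\bar\nu_n\in[2,n-1]$ *admissible* if the statements of Theorem 3 hold. The standing assumptions on $X$ remain in force.

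**Corollary 1.** *Every sequence $\bar\nu_n=o(\sqrt n)$ is admissible. If $P(X=0)>0$, no other sequence is admissible.*

*Proof.* The first claim follows from Lemma 2. If $p=P(X=0)>0$, then $T_2\ge p\nu^2M_{\nu-1}$. Also $b\le\sqrt n(1+\nu)M_{\nu-1}$ by (7). Thus $\Gamma_n(\nu)\ge p\nu/(2\sqrt n)$. $\square$

**Remark 1.** For integer $\nu$, let $\zeta_\nu$ be the variance of the kernel $\min_{i\le\nu}X_i-\rho\,\nu^{-1}\sum_{i\le\nu}X_i$, and let $\zeta_1$ be the variance of its first projection. Chiang et al. (2025, Assumption 1) require $\zeta_\nu/(n\zeta_1)\to0$. For $\nu=o(n)$, Assumption 1 of Juergens (2025) is the same condition.

Suppose $p=P(X=0)>0$. Then $\zeta_1=\mathrm{Var}\,\psi(X)/\nu^2\le CM_\nu^2$. The Cauchy–Schwarz inequality gives $E(\min_{i\le\nu}X_i)^2\ge M_\nu^2(1-p)^{-\nu}$. So $\zeta_\nu/\zeta_1$ grows exponentially in $\nu$, and that condition allows only $\nu=O(\log n)$. The true range is $o(\sqrt n)$.

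The exponent $1/2$ cannot be raised even among bounded, absolutely continuous distributions.

**Corollary 2.** *Let $\xi>0$ and $F(x)=\{\log(1/x)\}^{-1/\xi}$ for $0<x\le1/e$. Then $\bar\nu_n$ is admissible if and only if $\bar\nu_n=o(n^{(1+\xi)/(1+2\xi)})$.*

*Proof.* Here $Q(u)=\exp(-u^{-\xi})$. Put $z=(\xi/\nu)^{1/(1+\xi)}$ and $a=z^{-\xi}$, so that $\nu z=\xi a\to\infty$ as $\nu\to\infty$. Substituting $t=Q(zy)$ turns $S^{\nu-1}dt$ into
$$\xi a\,y^{-\xi-1}(1-zy)^{\nu-1}e^{-ay^{-\xi}}dy,\qquad 0<y<1/z.$$
The factor $(1-zy)^{\nu-1}$ is at most $e^{1-a\xi y}$, and it equals $e^{-a\xi y(1+o(1))}$ for bounded $y$. The function $\xi y+y^{-\xi}$ has its unique minimum at $y=1$. So this measure concentrates at $y=1$, with relative tails that are exponentially small in $a$.

It follows that $\int F^qS^{\nu-1}\sim z^qM_\nu$ for $q=0,\frac12,1$, and that $\int_{F\ge z/2}S^\nu\sim M_\nu$. Hence $T\asymp\nu^2zM_\nu$. For large $n$ and $\nu<n$ we have $z/2\ge1/n$, so (7) gives $b\asymp\nu\sqrt{nz}\,M_\nu$. Thus, for large $\nu$,
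$$\Gamma_n(\nu)^2\asymp\nu^2z/n\asymp\nu^{(1+2\xi)/(1+\xi)}/n.$$
Bounded orders are covered by Lemma 2. $\square$

The usual parametric models have a regular lower tail. Put $\Delta(u)=Q(2u)-Q(u)$, which is the length of $\{t:u\le F(t)<2u\}$.

**Corollary 3.** *Suppose $\Delta$ is regularly varying at $0$ with index $\gamma\ge0$. Then $\bar\nu_n$ is admissible if and only if*
$$\min\Big\{\frac{\bar\nu_n}{n},\ \frac{\sqrt n\,\Delta(1/n)}{Q(1/n)}\Big\}\to0.$$
*In particular, if $Q(0+)=0$ or $\gamma<1/2$, the condition is $\bar\nu_n=o(n)$. If $Q(0+)>0$ and $\gamma>1/2$, then $\bar\nu_n=n-1$ is admissible.*

*Proof.* Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) state that, for each $\epsilon>0$ and all small $u$ and $v$,
$$\Delta(v)/\Delta(u)\le2\max\{(v/u)^{\gamma+\epsilon},(v/u)^{\gamma-\epsilon}\}.$$
Split the integrals below into the blocks $2^j/\nu\le F<2^{j+1}/\nu$. The part where $F$ exceeds a fixed small constant is exponentially small in $\nu$. For each $q>0$ and large $\nu$, this gives
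$$\int F^qS^{\nu-1}\asymp\nu^{-q}\Delta(1/\nu),\qquad\int_{F\ge1/\nu}S^\nu\asymp\Delta(1/\nu).$$
By (7), $\sigma_{n,\nu}\asymp\sqrt\nu\,\Delta(1/\nu)$. Using $\min(nF,1)\le(nF)^{1/4}$, we get
$$c\nu\Delta(1/\nu)\le T\le C\nu(n/\nu)^{1/4}\Delta(1/\nu).$$
Hence $\Gamma_n(\nu)\le C(\nu/n)^{1/4}$ for large $\nu$. Together with Lemma 2, this shows that $\Gamma_n(\nu)\to0$ whenever $\nu=o(n)$.

If $\nu\asymp n$, then $T\asymp\sqrt n\,\sigma_{n,\nu}\asymp n\Delta(1/n)$ and
$$cQ(1/n)\le M_\nu\le Q(1/n)+C\Delta(1/n).$$
So $\Gamma_n(\nu)\to0$ if and only if $\sqrt n\,\Delta(1/n)/Q(1/n)\to0$. Passing to subsequences gives the criterion.

The last ratio tends to infinity if $\gamma<1/2$. It also does so if $Q(0+)=0$ and $\gamma>0$, because then $Q(u)=\sum_{j\ge1}\Delta(2^{-j}u)\le C\Delta(u)$. It tends to zero if $Q(0+)>0$ and $\gamma>1/2$. $\square$

Corollary 3 covers all three families in the simulation study of Sreelakshmi et al. (2017).

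- If $F(x)\sim cx^p$ as $x\downarrow0$, then $Q(0+)=0$ and $\gamma=1/p$. The exact range is $o(n)$. This includes the exponential, gamma and Weibull laws.
- For the lognormal law, $\Delta(u)\sim cQ(u)/\sqrt{\log(1/u)}$ is slowly varying. The exact range is again $o(n)$.
- For a Pareto law with finite variance, $Q(0+)>0$ and $\gamma=1$. The chi-square approximation holds uniformly over $\nu_0\le\nu\le n-1$.

## 5. Conclusion

The chi-square limit of the JEL ratio for relative S-Gini indices extends from a fixed integer order to real orders growing with the sample size, and the quantity in (6) determines exactly how far. The threshold depends on the lower tail of the income distribution. It is never below $\sqrt n$, it equals $\sqrt n$ when zero incomes occur, and it equals $n$ for the common models supported on $(0,\infty)$.

Our necessity statement concerns the whole range of orders up to $\bar\nu_n$; for a single sequence of orders we prove only sufficiency. The uniformity refers to the coverage of each interval and does not give a simultaneous band. Rates of convergence, orders tending to one and incomes with infinite variance are not treated here.
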